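# Errors-in-variables models with spurious local minima: the sharp sample size for the corrected Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model
$$y=X_0\beta^*+\epsilon,\qquad X=X_0+W,$$
in which only $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times m}$ are seen and $\beta^*$ is $d$-sparse. Let $\kappa$ be the condition number of the design. Rudelson and Zhou bounded the error of the nonconvex corrected Lasso for $n\gtrsim\kappa^2d\log m$. They showed that composite gradient descent reaches a neighborhood of its minimizer for $n\gtrsim\kappa^3d\log m$.

We determine how far the second result can be improved. For $\kappa^2d\log m\ll n\ll\kappa^3d$ we construct Gaussian instances with a spurious local minimum, on which gradient descent started at the origin stays away from every global minimizer. Conversely, for $n\gtrsim\kappa^2d(\kappa+\log m)$ there is only one stationary point, and the algorithm converges to it geometrically. The third power of $\kappa$ is therefore necessary, while the logarithm multiplying it is not.

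## 1. Introduction

Correcting least squares for errors in the covariates produces an indefinite quadratic loss. Under restricted eigenvalue (RE) conditions, all stationary points of the $\ell_1$-penalized loss lie near the truth, and gradient methods approach a global minimizer up to a positive tolerance [4, 5, 11]. These results leave open whether spurious local minima actually occur when the estimator is accurate. We show that they do, and we find the sample size at which they disappear.

### 1.1. The model and the method

We use the model of Rudelson and Zhou [11]. Let $X_0=Z_1A^{1/2}$ and $W=B^{1/2}Z_2$, where the entries of $Z_1,Z_2$ are independent, centered, of unit variance and of subgaussian norm at most $K$. Assume $A\succ0$, $B\succeq0$, $m\ge 2$ and $\operatorname{tr}A=m$. Put
$$\hat\tau_B=\Big(\frac{\|X\|_F^2}{mn}-1\Big)_+,\qquad \hat\Gamma=\frac{X^TX}{n}-\hat\tau_BI,\qquad \hat\gamma=\frac{X^Ty}{n}.$$
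For $\lambda,R>0$, the corrected Lasso $\hat\beta$ is any minimizer of
$$\phi(\beta)=\tfrac12\beta^T\hat\Gamma\beta-\langle\hat\gamma,\beta\rangle+\lambda\|\beta\|_1\quad\text{over }\|\beta\|_1\le R.\tag{1.1}$$

### 1.2. Gradient descent algorithms

Composite gradient descent [9] with step parameter $\zeta$ is the iteration
$$\beta^{t+1}=\arg\min_{\|\beta\|_1\le R}\Big\{\langle\hat\Gamma\beta^t-\hat\gamma,\beta\rangle+\frac\zeta2\|\beta-\beta^t\|_2^2+\lambda\|\beta\|_1\Big\}.\tag{1.2}$$
Its fixed points are the stationary points of (1.1), which include all local minimizers. They are the feasible $\tilde\beta$ such that
$$\phi(\beta)\ge\phi(\tilde\beta)+\tfrac12(\beta-\tilde\beta)^T\hat\Gamma(\beta-\tilde\beta)\quad\text{for all feasible }\beta.\tag{1.3}$$

### 1.3. Our contributions

Fix $\Lambda\ge\|A\|_2+\|B\|_2$ and write
$$\alpha=\lambda_{\min}(A),\qquad\kappa=\frac\Lambda\alpha,\qquad\tau=\Lambda\kappa\frac{\log m}{n},\qquad\varepsilon_\lambda=\frac{\lambda\sqrt d}{\alpha}.$$
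Here $\varepsilon_\lambda$ is the order of the bound on $\|\hat\beta-\beta^*\|_2$ in [11].

For the comparison, suppose that $\|A\|_2$ and $\|B\|_2$ are bounded, so that $\kappa$ has the order of the condition number of $A$. The statistical results of [11] (Theorems 3 and 6 there) require $n\gtrsim\kappa^2d\log m$ and $\lambda\gtrsim\tau R$. The optimization result (Theorem 9 there) requires an extra factor $\kappa$ in both conditions, and it leaves a positive tolerance.

We prove the following bounds, up to constants, on the worst-case value of $\limsup_t\|\beta^t-\hat\beta\|_2^2$. Neither needs the extra factor in $\lambda$.

| Sample size | Lower bound | Upper bound |
|---|---|---|
| $\kappa^2d\log m\ll n\ll\kappa^3d$ | $\varepsilon_\lambda^2\,\dfrac{\kappa^2d}{n}\log\dfrac{\kappa^3d}{n}$ | $\varepsilon_\lambda^2\,\dfrac{\kappa^2d}{n}\log m$ |
| $n\gtrsim\kappa^2d(\kappa+\log m)$ | $0$ | $0$ |

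Thus one can remove the extra $\kappa$ from the sample size in [11], or remove the tolerance, but not both.

### 1.4. Discussion

The corrected Lasso and its RE analysis are due to Loh and Wainwright [4, 5], whose treatment of gradient descent extends Agarwal, Negahban and Wainwright [1]. Loh and Wainwright [6] proved uniqueness of the stationary point under an incoherence condition, which we do not assume. Recent landscape results concern smooth empirical risks [8] and the factored matrix Lasso [7]. We know of no earlier example of a spurious minimum of (1.1) in its consistent regime.

The idea of obtaining exact convergence from sparsity of the iterates comes from Xiao and Zhang [15] and Wang, Liu and Zhang [14]. The Lasso selects $O(\kappa d)$ variables [2], so this route needs curvature on all supports of that size. Here it leads back to $n\gtrsim\kappa^3d\log m$.

We show instead that the supports selectable under small noise are covered by $e^{O(\kappa d)}$ sets of size $O(\kappa d)$, whatever $m$ is. Sepehri and Harris [12] study the different problem of counting the models reachable from arbitrary responses. Our count uses the passage from small ball probabilities to entropy of Kuelbs and Li [3].

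**Notation.** The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere, and $\mathbf 1_J$ is the indicator of $J$. We put $G=\hat\Gamma-A$. Constants $c,C$ depend at most on $K$.

## 2. Assumptions and preliminary results

Beyond the model of Section 1.1, we assume nothing about $A$ and $B$. The next two lemmas are variants of standard facts [9, 11] and are proved in Appendix A.

**Lemma 1.** *Let $0<t\le\Lambda$ and $N_t=c_0nt^2/\Lambda^2$, where $c_0$ is a small constant.*

*(a) For fixed $J$, we have $\mathbb P(\|G_{JJ}\|_2>t)\le4\cdot9^{|J|}e^{-cnt^2/\Lambda^2}$.*

*(b) Suppose $N_t\ge\log m$. Fix $2\le q\le m$ and a set $Q$ with $|Q|\le2qN_t/\log q$. Define*
$$\nu(x)=\sqrt{\log q}\,\|x_Q\|_1+\sqrt{\log m}\,\|x_{Q^c}\|_1,\qquad[x]_t^2=\|x\|_2^2+\nu(x)^2/N_t.$$
*With probability at least $1-4e^{-N_t}$, we have $|x^TGx'|\le t[x]_t[x']_t$ for all $x,x'$.*

**Lemma 2.** *Let $\hat\Gamma$ be any symmetric matrix and $\hat\gamma$ any vector. Suppose (1.2) sends a feasible $\beta$ to $\beta+\Delta$, and let $\beta+u$ be feasible. For $0\le\eta\le1$,*
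$$\phi(\beta+\Delta)\le(1-\eta)\phi(\beta)+\eta\phi(\beta+u)+\frac\eta2\big(\eta\zeta\|u\|_2^2-u^T\hat\Gamma u\big)+\frac12\big(\Delta^T\hat\Gamma\Delta-\zeta\|\Delta\|_2^2\big).$$

## 3. Main results on the optimization error

**Theorem 3 (Spurious minima).** *There are absolute constants $C_*,C,c>0$ with the following property. Let $d\ge2$, $0<\alpha<1$, and*
$$m\ge\frac d\alpha,\qquad n\le\frac{d}{C_*\alpha^3},\qquad C_*\sqrt{\frac{\log m}{n}}\le\lambda\le\frac{\alpha}{C_*\sqrt d}.\tag{3.1}$$
*Let $Z_1,Z_2,\epsilon$ be independent and standard Gaussian, and take $B=I$ and $R=2\sqrt d$. There exist a matrix $A$ with $\operatorname{tr}A=m$, $\lambda_{\min}(A)=\alpha$, $\|A\|_2\le2$, and a $d$-sparse $\beta^*$ with $\frac12\le\|\beta^*\|_2\le2$, for which the following hold with probability at least $1-C/m-Ce^{-cd\varepsilon_\lambda^2}$.*

*(a) Every stationary point is within $10\varepsilon_\lambda$ of $\beta^*$.*

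*(b) There is a local minimizer $\beta$ such that, for every global minimizer $\hat\beta$,*
$$\min\Big\{\|\beta-\hat\beta\|_2^2,\ \frac{\phi(\beta)-\phi(\hat\beta)}{\alpha}\Big\}\ge c\,\varepsilon_\lambda^2\,\frac{d}{\alpha^2n}\log\frac{d}{\alpha^3n}.\tag{3.2}$$

*(c) If $\beta^0=0$ and $\frac54\|A\|_2\le\zeta\le24$, then every iterate $\beta=\beta^t$ satisfies (3.2).*

**Theorem 4 (Convergence).** *Let $n\ge C\kappa^2d\log m$. With probability at least $1-Ce^{-cn/\kappa^2}$, the following hold simultaneously for all $d$-sparse $\beta^*$, all feasible $\beta^0$, and all*
$$R\ge\|\beta^*\|_1,\qquad\lambda\ge\max\{12\|\hat\gamma-\hat\Gamma\beta^*\|_\infty,\ C\tau R\},\qquad4\Lambda\le\zeta\le8\Lambda.$$
*Write $\Delta_0=\phi(\beta^0)-\phi(\hat\beta)+\alpha\varepsilon_\lambda^2$.*

*(a) Every stationary point is within $10\varepsilon_\lambda$ of $\beta^*$, and for all $t$,*
$$\alpha\|\beta^t-\hat\beta\|_2^2+\phi(\beta^t)-\phi(\hat\beta)\le Ce^{-ct/\kappa}\Delta_0+C\alpha\varepsilon_\lambda^2\frac{\kappa^2d\log m}{n}.$$

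*(b) If also $n\ge C\kappa^3d$, then $\hat\beta$ is the only stationary point, and*
$$\phi(\beta^t)-\phi(\hat\beta)\le Ce^{-ct/\kappa}\Delta_0\quad\text{for all }t.$$
*In particular, $\beta^t\to\hat\beta$.*

### 3.1. Discussion

The range of $\lambda$ in (3.1) is nonempty when $n\ge C_*^4d\log m/\alpha^2$. It then contains the usual choice $\lambda\asymp\sqrt{\log m/n}$. Since (3.1) gives $d\varepsilon_\lambda^2\ge\alpha d\log m$, the failure probability is polynomially small in $m$ when $d\ge1/\alpha$. For any $d$, the largest allowed $\lambda$ makes it at most $C/m+Ce^{-cd}$.

The bounds in Theorems 3 and 4(a) agree up to constants whenever $\kappa^3d/n$ exceeds a fixed positive power of $m$. An example is $d\asymp\kappa$, $n\asymp\kappa^{7/2}$, $m\asymp\kappa^5$.

Theorem 3 is a worst-case statement: the instance depends on $\lambda$, and the spurious minimum is still a good estimator. Also, [11] uses a sparse eigenvalue of $A$ and $\operatorname{tr}(B)/n$ in two of its three factors $\kappa$. When these are much smaller than $\Lambda$, the hypotheses of [11] and of Theorem 4 are not comparable.

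## 4. Proof of theorems

### 4.1. Outline for proof of Theorem 3

The first covariate will have variance $\alpha$ and coefficient close to one, so the residual contains its measurement error. Two families $U,V$ of irrelevant covariates compete for $\ell_1$ mass. The family $U$ comes in groups, and each group can use the member that best fits the residual. Mass on $U$ cancels some of the measurement error and so encourages a larger $\beta_1$. A larger $\beta_1$ enlarges the residual and so favors $U$. This feedback creates two wells.

**Parameters.** In this subsection, Section 5 and Appendices B and C, we take $\Lambda=3$. We fix a large absolute constant $M$ before choosing $C_*$. Other constants depend on neither. The symbol $o(\cdot)$ refers to $C_*\to\infty$ with $M$ fixed, uniformly under (3.1).

With $Y_j$ independent standard Gaussians, put
$$a=M\alpha,\qquad q=\Big\lceil\sqrt{d/(\alpha^3n)}\Big\rceil,\qquad N=N_{a/100},\qquad k=\lfloor N/\log q\rfloor,$$
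$$b=\frac{16a}{d-1},\qquad\ell=\frac\lambda b,\qquad\theta=\sqrt{\frac{1+a}{n}}\ \mathbb E\max_{j\le q}Y_j,\qquad\bar h=\frac{\ell\theta}{12\sqrt2\,\alpha}.$$
Condition (3.1) gives $d\log m=o(\alpha^2n)$, $\alpha=o(1)$, $q\to\infty$ and $q\le m$. As $\theta\asymp\sqrt{\log q/n}$, it follows that
$$\begin{gathered}k\theta^2\asymp a^2,\qquad a\ell^2/k\asymp\alpha\bar h^2/M,\qquad d=o(k),\qquad bkq=o(1),\\ \theta=o(\lambda),\qquad\tau R=o(\lambda),\qquad\ell=o(\sqrt d),\qquad\lambda\ell=o(\alpha),\qquad\bar h=o(1).\end{gathered}\tag{4.1}$$
In particular, the upper bound on $n$ gives $bkq\le CM^3\sqrt{\alpha^3n/d}=o(1)$.

**The instance.** Choose disjoint $S,U,V\subset\{2,\dots,m\}$ with $|S|=d-1$ and $|V|=k$, where $U$ consists of $k$ groups of size $q$. Put $Q=U\cup V$. By (4.1), $d+|Q|\le m/2$. Define
$$\beta^*=\Big(1+\frac\lambda\alpha-\bar h\Big)e_1+\frac{\lambda}{4a}\mathbf 1_S,\qquad \psi(h)^2=1+2\lambda\ell+\alpha(\beta_1^*-1-h)^2+(1+h)^2,$$
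$$w=\tfrac14\mathbf 1_S+w_U\mathbf 1_U+w_V\mathbf 1_V,\qquad w_U=2\big(1-\theta\psi(0)/\lambda\big),\qquad w_V=2.$$

Let $P$ be the orthogonal projection onto the vectors that are supported on $Q$, are constant on each group, and sum to zero on each of $U$ and $V$. Let $A$ be block diagonal, with blocks
$$\alpha\ \text{ on }\{1\},\qquad aI+P+bww^T\ \text{ on }S\cup Q,\qquad a_0I\ \text{ on the rest},$$
where $a_0$ makes the trace equal to $m$.

We have $b\|w\|_2^2=o(1)$ and $\operatorname{tr}P\le2k$. So the first two blocks together have trace below their dimension, and $1\le a_0\le2$. Hence $\lambda_{\min}(A)=\alpha$ and $\|A\|_2\le2$. Moreover, $\|\beta^*\|_2=1+o(1)$ and $\beta^*$ is feasible.

**Separating the first coordinate.** Below, the vectors $x,z,\xi,g$ have first coordinate zero. Let $r(h)=y-(1+h)Xe_1$, whose entries have variance $\psi(h)^2$. For $j\ne1$, put $z_j(h)=\langle Xe_j,r(h)\rangle/n$ and $g_j=G_{j1}$. Then
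$$z(h)=\lambda w+\tfrac\lambda4\mathbf 1_S+\xi(h),\qquad\mathbb E\xi(h)=0,\qquad\xi(h)=\xi(0)-hg.$$
For $h\ge-1$,
$$\phi((1+h)e_1+x)=\phi(e_1)+\tfrac12\hat\Gamma_{11}h^2+(\hat\Gamma_{11}-\hat\gamma_1+\lambda)h+\Psi(h,x),\tag{4.2}$$
where
$$\Psi(h,x)=\tfrac12x^T\hat\Gamma x-\langle z(h),x\rangle+\lambda\|x\|_1=\Psi(0,x)+h\langle g,x\rangle.$$

Let $\bar\xi(h)$ equal the group maximum of $\xi(h)$ on each group of $U$, equal $\xi(h)$ on $V$, and vanish elsewhere. Denote its averages over $U$ and $V$ by $\pi_U(h)$ and $\pi_V(h)$. Write $[x]=[x]_{a/100}$.

**Lemma 5.** *With probability at least $1-C/m-Ce^{-c\ell^2}$, the following hold.*

*(i) The conclusion of Lemma 1(b) holds for $t=a/100$ and $t=1/4$. Also $\|\hat\gamma-\hat\Gamma\beta^*\|_\infty\le\lambda/12$, and $\|\xi(h)\|_\infty\le\lambda/100$ for $|h|\le1$.*

*(ii) $\hat\Gamma_{11}=(1+o(1))\alpha$ and $\hat\Gamma_{11}-\hat\gamma_1+\lambda=(1+o(1))\alpha\bar h$.*

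*(iii) $\pi_V(h)=o(\theta\bar h)$ for $|h|\le1$, and $\pi_U(h)=\theta\psi(h)+o(\theta\bar h)$ for $h\in\{-1,-\bar h,0,2\bar h\}$.*

The next lemma shows that minimizing over $x$ produces, approximately, a concave kink at $h=0$.

**Lemma 6.** *On the event of Lemma 5, there are $\Psi_*\in[-\lambda\ell/4,0]$ and an absolute constant $C_1\ge1$ with the following property. Put $\omega(h)=C_1\alpha\bar h(\bar h+|h|)/M$. For $-1\le h\le2\bar h$ and $\|x\|_1\le R$,*
$$\Psi(h,x)\ge\Psi_*-3\alpha\bar hh_++\tfrac a4[x]^2-\omega(h),\tag{4.3}$$
$$\Psi(h,x)\ge\tfrac\lambda4\|x\|_1-\lambda\ell.\tag{4.4}$$
*For $h\in\{-\bar h,2\bar h\}$, there is $x^h$ with $\|x^h\|_1\le\ell$ and*
$$\Psi(h,x^h)\le\Psi_*-3\alpha\bar hh_++\omega(h).\tag{4.5}$$

### 4.2. Outline for proof of Theorem 4

Part (a) uses an upper RE tolerance that is $\kappa$ times smaller than the lower one. Part (b) rests on the following deterministic lemma, in which $m$ plays no role. Here $\partial|s|$ is the subdifferential of the absolute value at $s$.

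**Lemma 7.** *Let $0\preceq A\preceq I$, $k\ge1$ and $|J_0|\le k$. Let $\mathcal V$ consist of all $v$ such that*
$$\|v\|_1\le k,\qquad\|Av\|_2^2\le k,\qquad\operatorname{dist}\big(-(Av)_j,\partial|v_j|\big)\le\tfrac1{10}\quad\text{for }j\notin J_0.$$
*There are at most $e^{Ck}$ sets, each of size at most $5k$, such that every $v\in\mathcal V$ is supported in one of them.*

Lemmas 5, 6 and 7 are proved in Appendices B, C and D.

## 5. Proof of Theorem 3

Work on the events of Lemma 5 and Theorem 4(a). The hypotheses of the latter follow from Lemma 5(i) and (4.1), which proves (a).

### 5.1. The two wells

Let $f(s)=s^2/2+s-3s_+$. Consider a feasible $\beta$ with $\beta_1=1+s\bar h\in[0,1+2\bar h]$. By (4.2), (4.3) and Lemma 5(ii), for large $M$,
$$F(\beta):=\frac{\phi(\beta)-\phi(e_1)-\Psi_*}{\alpha\bar h^2}\ge f(s)-\frac{1+s^2}{100}.\tag{5.1}$$
By (4.5), there are feasible points with $s=-1$, $F\le-0.48$ and with $s=2$, $F\le-1.95$.

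At $s=-2$ and $s=0$, (5.1) gives $F\ge-0.05$. A minimizer over the feasible part of the slab $-2\le s\le0$ therefore has $-2<s<0$. It is a local minimizer of (1.1).

Next, (5.1) gives $F\ge-0.53$ when $0\le\beta_1\le1$, and $F\ge-1.52$ when $1\le\beta_1\le1+\bar h$. Part (a) excludes $\hat\beta_1<0$, so $\hat\beta_1>1+\bar h$. Consequently every feasible $\beta$ with $0\le\beta_1\le1$ satisfies
$$\|\beta-\hat\beta\|_2\ge\bar h,\qquad\phi(\beta)-\phi(\hat\beta)\ge\alpha\bar h^2.\tag{5.2}$$
Since $\bar h^2\asymp M^{-2}\varepsilon_\lambda^2\,d\log q/(\alpha^2n)$, this proves (b).

### 5.2. The trajectory from the origin

We show that $x$ relaxes faster than $h$, so the iterates cannot pass the first well. For $-1\le h\le0$, put
$$\rho=\bar h+|h|,\qquad D(h,x)=\Psi(h,x)-\Psi_*+\omega(h),\qquad\Omega(h)=30C_1\alpha\rho^2/M.$$
For $\|x\|_1\le R$, Lemma 6 and (4.1) give
$$a[x]^2\le4D(h,x),\qquad\lambda\|x\|_1\le4D(h,x)+4\lambda\ell,\qquad30\,\omega(h)\le\min\{\lambda\ell,\Omega(h)\}.\tag{5.3}$$

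We prove by induction that every iterate $(1+h)e_1+x$ satisfies
$$-1\le h\le-\bar h/2,\qquad D(h,x)\le\min\{\lambda\ell,\Omega(h)\}.\tag{5.4}$$
By (5.2), this implies (c). At the origin, $h=-1$ and $D\le\lambda\ell=o(\alpha)$, so (5.4) holds.

**A comparison point.** Let $\bar x=x^{-\bar h}$. The affine function $h\mapsto\Psi(h,\bar x)-\Psi_*$ is at most $2\omega(0)$ at $-\bar h$. By (4.3), it is at least $-\omega(0)$ at $0$ and at least $-3\omega(0)$ at $-2\bar h$. Its slope is thus at most $5\omega(0)/\bar h$ in absolute value. Hence $D(h,\bar x)\le8\omega(h)$ on $[-1,0]$.

**The step in $x$.** Assume (5.4). Let $x'=x+\Delta$ be the composite step for $\Psi(h,\cdot)$ on $\{\|x\|_1\le R\}$. Put $u=\bar x-x$ and $\eta=a/\zeta$. Lemma 5(i) and $\zeta\ge\|A\|_2+\frac14$ yield
$$\eta\zeta\|u\|_2^2-u^T\hat\Gamma u\le\frac{a}{100}[u]^2,\qquad\Delta^T\hat\Gamma\Delta-\zeta\|\Delta\|_2^2\le\frac{a^2}{2500}[\Delta]^2.$$
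Write $D,D',\bar D$ for the values of $D(h,\cdot)$ at $x,x',\bar x$. Lemma 2, (5.3) and $\zeta\le24$ give
$$D'\le(1-\eta)D+\eta\bar D+0.04\eta(D+\bar D)+0.04\eta(D+D').$$
It follows that
$$D'\le(1-0.85\eta)D+9\eta\,\omega(h)\le(1-\eta/2)\min\{\lambda\ell,\Omega(h)\}.\tag{5.5}$$
By (5.3), both $\|x\|_1$ and $\|x'\|_1$ are at most $8\ell<R-1$. So $x'$ is also the unconstrained step.

**The step in $h$.** Define $\delta$ by
$$\zeta\delta=-\hat\Gamma_{11}h-(\hat\Gamma_{11}-\hat\gamma_1+\lambda)-\langle g,x\rangle.\tag{5.6}$$
The unconstrained update of the first coordinate is $1+h+\delta$, provided this is nonnegative.

Since $[e_1]^2\le2$ and $\|g\|_\infty\le\lambda/100$, we have
$$|\langle g,x\rangle|,\ |\langle g,x'\rangle|\le\min\big\{0.03\sqrt{a\Omega(h)},\ 0.08\lambda\ell\big\}.\tag{5.7}$$
As $a\Omega(h)=30C_1\alpha^2\rho^2$, for large $M$ we obtain
$$|\delta|\le\frac{2\alpha\rho+0.03\sqrt{a\Omega(h)}}{\zeta}\le\frac{0.4\sqrt{a\Omega(h)}}{\zeta}\le\frac{\eta\rho}{10}.\tag{5.8}$$

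We check that $-1\le h+\delta\le-\bar h/2$.

- If $h\le-1/2$, then (5.6), (5.7) and $\lambda\ell=o(\alpha)$ give $\delta>0$.
- If $-0.6\bar h\le h\le-0.5\bar h$, then $D(0,x)\ge0$ gives
$$-|h|\langle g,x\rangle=\Psi(h,x)-\Psi(0,x)\le D(h,x)\le\Omega(h).$$
Thus $\zeta\delta\le-0.3\alpha\bar h+C\alpha\bar h/M<0$.
- Otherwise, (5.8) and $\eta=o(1)$ show that the step is too short to reach either endpoint.

In the first two cases, (5.8) also excludes reaching the opposite endpoint. The unconstrained update $(1+h+\delta)e_1+x'$ is therefore feasible, so it is the next iterate.

Finally, $\omega$ is $\alpha\bar h$-Lipschitz when $M\ge C_1$. By (5.7) and (5.8),
$$D(h+\delta,x')-D'\le|\delta|\big(|\langle g,x'\rangle|+\alpha\bar h\big)\le\min\{0.1\eta\,\Omega(h),\ 0.2\eta\lambda\ell\}.$$
Also $\Omega(h+\delta)\ge(1-\eta/5)\Omega(h)$. Together with (5.5), these bounds restore (5.4). ∎

## 6. Proof of Theorem 4

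Divide $\phi$, $A$ and $\zeta$ by $\Lambda$, so that $\Lambda=1$ and $\alpha=1/\kappa$. Apply Lemma 1(b) with $Q=\emptyset$ at $t=\alpha/4$ and $t=1$. In particular,
$$|u^TGu|\le\tfrac\alpha4\|u\|_2^2+C\tau\|u\|_1^2,\qquad|u^TGu|\le\|u\|_2^2+C\alpha\tau\|u\|_1^2.\tag{6.1}$$
Put $\eta=\alpha/(2\zeta)\in[\alpha/16,\alpha/8]$. Lemma 2 becomes
$$\phi(\beta+\Delta)\le(1-\eta)\phi(\beta)+\eta\phi(\beta+u)+C\eta\tau\big(\|u\|_1^2+\|\Delta\|_1^2\big).\tag{6.2}$$

**Localization.** For feasible $\beta$, put $v=\beta-\beta^*$ and $H(\beta)=\phi(\beta)-\phi(\beta^*)+8\alpha\varepsilon_\lambda^2$. We have $\|v\|_1\le2R$ and
$$\|\beta\|_1-\|\beta^*\|_1\ge\|v\|_1-2\sqrt d\|v\|_2,\qquad2\lambda\sqrt d\|v\|_2\le\tfrac\alpha8\|v\|_2^2+8\alpha\varepsilon_\lambda^2.$$
With (6.1) and the conditions on $\lambda$, these give
$$H(\beta)\ge\tfrac14v^TAv+\tfrac\lambda2\|v\|_1.\tag{6.3}$$

Hence $\tau\|v\|_1^2\le4\tau RH(\beta)/\lambda$. Write $H_t=H(\beta^t)$ and take $\beta+u=\beta^*$ in (6.2). Then
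$$H_{t+1}\le(1-\eta)H_t+8\eta\alpha\varepsilon_\lambda^2+\tfrac\eta5(H_t+H_{t+1}),$$
so $H_t\le(1-\eta/2)^tH_0+20\alpha\varepsilon_\lambda^2$. Note that $H_0\le8\Delta_0$.

Let $T$ be the first $t$ with $8(1-\eta/2)^t\Delta_0\le\alpha\varepsilon_\lambda^2$. All iterates with $t\ge T$ have $H\le21\alpha\varepsilon_\lambda^2$. So do all stationary points, since they are fixed points. For all these points, (6.3) gives
$$\|v\|_2\le10\varepsilon_\lambda,\qquad\|v\|_1\le42\lambda\kappa d,\qquad\|Av\|_2^2\le84\lambda^2\kappa d.\tag{6.4}$$
For $t\le T$, we have $H_t+\alpha\varepsilon_\lambda^2\le C(1-\eta/2)^t\Delta_0$. By (6.3), this proves both convergence bounds up to time $T$.

**Part (a).** For $t\ge T$, take $\beta+u=\hat\beta$ in (6.2) and use (6.4). This gives
$$\phi(\beta^t)-\phi(\hat\beta)\le21(1-\eta)^{t-T}\alpha\varepsilon_\lambda^2+C\tau(\lambda\kappa d)^2.$$
The last term is the stated tolerance. The bound on the distance follows from (1.3) at $\hat\beta$, together with (6.1) and (6.4).

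**Part (b).** Let $s=\lceil C_2d\rceil$ with $C_2$ a large constant. The condition on $n$ ensures $N_{\alpha/4}\ge s\log m$. If $v$ satisfies (6.4), Lemma 1(b) gives
$$\|(Gv)_J\|_2\le\alpha\big(\|v\|_2+\|v\|_1/\sqrt d\big)\le52\lambda\sqrt d\qquad(|J|\le s).\tag{6.5}$$

Fix $t\ge T$, and put $v=\beta^t-\beta^*$ and $\Delta=\beta^{t+1}-\beta^t$. The optimality conditions for (1.2) provide $\lambda'\ge\lambda$ and $\sigma\in\partial\|\beta^{t+1}\|_1$ with
$$-A(v+\Delta)=\lambda'\sigma+(\hat\Gamma\beta^*-\hat\gamma)+e,\qquad e=Gv+(\zeta I-A)\Delta.\tag{6.6}$$

If $\beta_j^{t+1}\ne0=\beta_j^*$, then (6.6) implies
$$\zeta|v_j|+|(Av)_j|+|(Gv)_j|\ge11\lambda/12.$$
By (6.4) and (6.5), there are at most $C\kappa d$ such $j$. Thus $\Delta$ is $C\kappa d$-sparse for $t>T$, and (6.1) gives $\Delta^T\hat\Gamma\Delta\le3\|\Delta\|_2^2$.

The last term in Lemma 2 is then at most $-\frac12\|\Delta\|_2^2$. Taking $\eta=0$ there shows that $\phi$ decreases by at least $\frac12\|\Delta\|_2^2$. Call a step *short* if $\|\Delta\|_2\le\lambda\sqrt d$. All but $42\kappa$ of the steps with $t>T$ are short.

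For a short step, $\|e_J\|_2\le60\lambda\sqrt d$ whenever $|J|\le s$. So fewer than $s$ coordinates of $e$ exceed $\lambda/60$ in absolute value. Let $J_0$ consist of these coordinates and the support of $\beta^*$. By (6.4), (6.6) and $\frac1{12}+\frac1{60}=\frac1{10}$, the vector $(v+\Delta)/\lambda'$ satisfies the conditions of Lemma 7 with $k=\lceil84\kappa d\rceil+s$. The same holds at every stationary point, where $\Delta=0$.

Collect the sets supplied by Lemma 7 over all $J_0$ with $|J_0|\le d+s$. This is a deterministic family of at most $\exp(Cd\log m+C\kappa d)$ sets of size at most $C\kappa d$. We have $n\ge C\kappa^2d(\kappa+\log m)$. So Lemma 1(a) shows that, with probability at least $1-Ce^{-cn/\kappa^2}$,
$$u^T\hat\Gamma u\ge\tfrac\alpha2\|u\|_2^2\tag{6.7}$$
for every $u$ supported in a union of two members of the family.

The difference $u$ of two stationary points satisfies (6.7), and it satisfies $u^T\hat\Gamma u\le0$ by (1.3). Hence $u=0$.

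After a short step, (6.7) also applies to the difference between $\hat\beta$ and the current iterate. By Lemma 2, the next step multiplies the objective gap by at most $1-\eta$. Therefore
$$\phi(\beta^t)-\phi(\hat\beta)\le21\alpha\varepsilon_\lambda^2(1-\eta)^{t-T-2-42\kappa}\le Ce^{-ct/\kappa}\Delta_0.$$
Compactness and uniqueness give $\beta^t\to\hat\beta$. ∎

## 7. Conclusion

Within the regime $n\gtrsim\kappa^2d\log m$, the corrected Lasso is free of spurious minima for all designs exactly when $n$ is at least of order $\kappa^3d$. The gap between the statistical and optimization conditions of [11] is therefore a feature of the estimator. Below the threshold, our bounds on the optimization error differ by the factor $\log m/\log(\kappa^3d/n)$. We leave its exact order open when $\kappa^3d/n=m^{o(1)}$.

## Appendix A. Proofs of Lemmas 1 and 2

The Hanson–Wright inequality [10] states that a vector $Z$ with independent centered entries of subgaussian norm at most $K$ satisfies
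$$\mathbb P\big(|Z^THZ-\mathbb EZ^THZ|>r\big)\le2\exp\big(-c\min\{r^2/\|H\|_F^2,\ r/\|H\|_2\}\big).$$

For a unit vector $u$, both $Xu$ and $\operatorname{vec}X$ are linear images of the entries of $Z_1,Z_2$, with covariance of norm at most $\Lambda$. Put $\tau_B=\operatorname{tr}(B)/n$. For $t\le\Lambda$, each of
$$\big|\|Xu\|_2^2/n-u^TAu-\tau_B\big|\qquad\text{and}\qquad|\hat\tau_B-\tau_B|$$
therefore exceeds $t/4$ with probability at most $2e^{-cnt^2/\Lambda^2}$. A $\frac14$-net of the sphere of $\mathbb R^J$ proves Lemma 1(a).

For (b), put $k'=\lceil N_t/\log q\rceil$ and $s'=\lceil N_t/\log m\rceil$. Consider the sets $J$ with at most $2k'$ elements in $Q$ and at most $2s'$ outside. There are at most $(eq)^{2k'}(m+1)^{2s'}\le e^{CN_t}$ of them, each of size at most $CN_t$. For small $c_0$, part (a) gives $\|G_{JJ}\|_2\le t/2$ for all of them, with the stated probability.

Sort the entries of $x$ by decreasing magnitude, separately inside and outside $Q$. Let $x^{(i)}$ contain the $i$th batch of $k'$ entries inside and the $i$th batch of $s'$ entries outside. Then
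$$\sum_i\|x^{(i)}\|_2\le\|x\|_2+\frac{\|x_Q\|_1}{\sqrt{k'}}+\frac{\|x_{Q^c}\|_1}{\sqrt{s'}}\le\sqrt2\,[x]_t.$$
Decomposing $x'$ in the same way proves (b).

For Lemma 2, let $L$ be the quadratic part of $\phi$. Compare the objective of (1.2) at $\beta+\Delta$ and at $\beta+\eta u$. Then use convexity of the $\ell_1$ norm and the identity
$$\langle\nabla L(\beta),x\rangle=L(\beta+x)-L(\beta)-\tfrac12x^T\hat\Gamma x$$
for $x=\Delta$ and $x=u$. ∎

## Appendix B. Proof of Lemma 5

Each $\langle\xi(h),u\rangle$, for a fixed unit vector $u$ and $|h|\le1$, is a centered average of independent products of Gaussians with bounded variance. Bernstein's inequality gives
$$\mathbb P\big(|\langle\xi(h),u\rangle|>t/\sqrt n\big)\le2e^{-ct^2}\qquad(t\le\sqrt n).\tag{B.1}$$
Since $\xi$ is affine, bounds at $h=\pm1$ extend to $[-1,1]$. The same tail bound applies to the centered coordinates of $\hat\gamma$ and of $X^T(y-X\beta^*)/n$. The latter vector has mean $-\beta^*$.

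A union bound, Lemma 1(b) and the bound on $\hat\tau_B$ in Appendix A now give (i).

With probability at least $1-Ce^{-c\ell^2}$, both $|G_{11}|$ and $|\hat\gamma_1-\alpha\beta_1^*|$ are at most $\ell/\sqrt n$. Since $\alpha\bar h\asymp\ell\sqrt{\log q/n}$ and $q\to\infty$, this gives (ii).

For (iii), note that
$$\theta\bar h\asymp M\sqrt{\log q}\cdot\frac{\ell}{\sqrt{nk}}.$$
It suffices to bound each error by $C\ell/\sqrt{nk}$. Inequality (B.1) with $t=\ell$ does this for the averages of $\xi(h)$ over $V$ and over $U$.

It remains to treat the deviations from the group means. If $u$ is supported on one group and sums to zero, then $(A+I)u=(1+a)u$ and $u^TA\beta^*=0$. These contrasts of $X$ are thus independent of $r(h)$ and independent across groups. Given $r(h)$, the deviations of $\xi(h)$ from its mean in a group have the law of
$$\frac{\sqrt{1+a}\,\|r(h)\|_2}{n}\,(Y_j-\bar Y)_{j\le q}.$$

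The function $\max_j(Y_j-\bar Y)$ is 1-Lipschitz and has mean $\mathbb E\max_jY_j$. By Gaussian concentration, outside an event of probability $Ce^{-c\ell^2}$, its average over the $k$ groups is within $\ell/\sqrt k$ of that mean, and
$$\big|\|r(h)\|_2/\sqrt n-\psi(h)\big|\le\ell/\sqrt n.$$
Since $\theta\le C/\sqrt k$, this proves (iii). ∎

## Appendix C. Proof of Lemma 6

**Dual variables.** Put $p(h)=P\bar\xi(h)$, so that $\bar\xi=p+\pi_U\mathbf 1_U+\pi_V\mathbf 1_V$. Define
$$\mu_U=\lambda-\frac{\lambda-\pi_U}{w_U}=\frac\lambda2+\frac{\pi_U-\theta\psi(0)}{w_U},\qquad\mu_V=\frac{\lambda+\pi_V}{2},\qquad\mu=\max\{\mu_U,\mu_V\}.$$
We have $\psi(-1)\le\psi(0)$, and $\psi(h)-\psi(0)=h/\sqrt2+o(\bar h)$ for $|h|\le2\bar h$. The function $\pi_U$ is convex. Lemma 5(iii) therefore gives, on $[-1,2\bar h]$,
$$\frac\lambda2-o(\theta\bar h)\le\mu(h)\le\frac\lambda2+\frac{\theta h_+}{2\sqrt2}+o(\theta\bar h).\tag{C.1}$$
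At $h=-\bar h$ and $h=2\bar h$, the upper bound is attained up to $o(\theta\bar h)$, and $|\mu_U-\mu_V|\le C\theta\bar h$.

Lemma 5(i) gives $\|g_J\|_2\le a$ for all $J\subset Q$ with $|J|\le2k$. Hence $\|p(h)-p(0)\|_2\le|h|a\sqrt q$. Also $\|p(h)\|_2\le\lambda\sqrt{kq}$. By (4.1),
$$\big|\|p(h)\|_2^2-\|p(0)\|_2^2\big|\le C|h|\,\ell\theta\,bkq=o(\alpha\bar h|h|).$$

Set $\Psi_*=-\frac12\|p(0)\|_2^2-\lambda\ell/8$. It lies in $[-\lambda\ell/4,0]$ because $\|p(0)\|_2^2=o(\lambda\ell)$. From (C.1) and the definition of $\bar h$,
$$\Psi_0(h):=-\frac{\|p(h)\|_2^2}{2}-\frac{\mu(h)^2}{2b}\ge\Psi_*-3\alpha\bar hh_+-o\big(\alpha\bar h(\bar h+|h|)\big).\tag{C.2}$$
At $h\in\{-\bar h,2\bar h\}$, equality holds up to the same error.

**Lower bounds.** Let $x^+$ be the positive part of $x_Q$, and let $x^\circ=x-x^+$. We have $0\le w_j\le2$ for all $j$ and $w_j\ge1$ on $Q$. Thus $\|x^+\|_1\le|w^Tx|+2\|x^\circ\|_1$. Using (4.1),
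$$\frac{a\nu(x)^2}{N}\le\frac{2a}{k}(w^Tx)^2+\frac{18aR\log m}{N}\|x^\circ\|_1\le\frac{2a}{k}(w^Tx)^2+\frac\lambda4\|x^\circ\|_1.$$
Put $b'=b-2a/k\ge b/2$. Lemma 5(i) and the form of $A$ imply
$$\tfrac12x^T\hat\Gamma x\ge\tfrac a4[x]^2+\tfrac12\|Px\|_2^2+\tfrac{b'}2(w^Tx)^2-\tfrac\lambda8\|x^\circ\|_1.\tag{C.3}$$
We linearize the two squares:
$$\tfrac12\|Px\|_2^2\ge\langle p,x\rangle-\tfrac12\|p\|_2^2,\qquad\tfrac{b'}2(w^Tx)^2\ge\mu\,w^Tx-\frac{\mu^2}{2b'}.$$

Let $z'=z-p-\mu w$. For $j\in U$,
$$z_j'=(\lambda-\mu)w_U+\xi_j-\bar\xi_j+\pi_U\le(\lambda-\mu_U)w_U+\pi_U=\lambda.$$
The same bound holds on $V$. By (C.1) and the bound on $\|\xi\|_\infty$, we also have $z_j'\ge0$ on $Q$ and $|z_j'|\le\lambda/2$ off $Q$. Therefore $\lambda\|x\|_1-\langle z',x\rangle\ge\frac\lambda2\|x^\circ\|_1$, and
$$\Psi(h,x)\ge\Psi_0(h)+\tfrac a4[x]^2-Ca\ell^2/k.$$
With (C.2) and (4.1), this proves (4.3).

For (4.4), drop the first two terms on the right of (C.3), and linearize the third with $3\lambda/4$ in place of $\mu$. Then use $\|z-\frac34\lambda w\|_\infty\le0.51\lambda$.

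**Upper bound.** Fix $h\in\{-\bar h,2\bar h\}$. Choose masses $\ell_U,\ell_V$ with $w_U\ell_U+w_V\ell_V=\mu/b$. Assign the fraction $1-1/M$ of this sum to a family attaining the maximum in $\mu$, and the fraction $1/M$ to the other. Both masses lie in $[\ell/(5M),\ell/3]$.

In each group of $U$, choose one $j$ maximizing $\xi_j$ and set $x_j=\ell_U/k+qp_j$. On $V$, set $x_j=\ell_V/k+p_j$. Set all other entries to zero.

Since $q\|p\|_\infty\le q\lambda=o(\ell/k)$, we have $x\ge0$, $\|x\|_1\le\ell$ and $[x]^2\le C\ell^2/k$. By construction, $Px=p$, $w^Tx=\mu/b$, and
$$\langle z,x\rangle-\lambda\|x\|_1=\|p\|_2^2+\mu_Uw_U\ell_U+\mu_Vw_V\ell_V.$$
It follows that
$$\Psi(h,x)\le\Psi_0(h)+\frac{Ca\ell^2}{k}+\frac{\ell|\mu_U-\mu_V|}{M}\le\Psi_0(h)+\frac{C\alpha\bar h^2}{M}.$$
The equality case of (C.2) gives (4.5). ∎

## Appendix D. Proof of Lemma 7

**A covering bound.** We claim that the $\ell_1$ ball of radius $r$ in $\mathbb R^T$ can be split into at most
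$$\exp\big(C|T|^{1/3}(r/\delta)^{2/3}\big)\tag{D.1}$$
parts of diameter at most $\delta$ in the seminorm $u\mapsto\|Au\|_\infty$. By scaling, take $\delta=4$. We may assume $T\ne\emptyset$.

Let $L\in\mathbb R^T$ have independent Laplace entries of scale $\sigma$. Write $L_j=\sigma\sqrt{2E_j}\,Y_j$, with independent standard exponentials $E_j$ and standard Gaussians $Y_j$. Given the $E_j$, the vector $AL$ is Gaussian, with total variance at most $2\sigma^2\sum_jE_j$.

Šidák's inequality [13] states that every centered Gaussian vector $Y'$ satisfies $\mathbb P(\|Y'\|_\infty\le1)\ge\prod_i\mathbb P(|Y_i'|\le1)$. Each factor is at least $e^{-C\operatorname{Var}Y_i'}$. Jensen's inequality then gives
$$\mathbb P(\|AL\|_\infty\le1)\ge e^{-C\sigma^2|T|}.$$

A shift of $\ell_1$ norm at most $r$ changes the density of $L$ by a factor of at most $e^{r/\sigma}$. Points at pairwise distance greater than $2$ have disjoint unit balls in the seminorm. So the $\ell_1$ ball contains at most $e^{r/\sigma+C\sigma^2|T|}$ such points. The balls of radius $2$ around a maximal such family form a cover. Taking $\sigma=(r/|T|)^{1/3}$ proves (D.1).

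**Successive partitions.** For $v\in\mathcal V$, put $T(v)=J_0\cup\{j:|(Av)_j|\ge1/2\}$. This set has at most $5k$ elements. Let
$$r_i=(3/4)^ik,\qquad\delta_i=(7/8)^i/320,\qquad\text{so that }\sum_{i\ge0}\delta_i=1/40.$$

We refine a partition of $\mathcal V$ in stages. At stage $i$, each cell carries disjoint sets $T_0=J_0,T_1,\dots,T_i$, each of size at most $5k$. Let $F_i$ be the complement of their union. For all $v,v'$ in the cell, we maintain
$$\|v_{F_i}\|_1\le r_i,\qquad\|v_{T_i}\|_1\le2r_i,\qquad\|A(v_{T_l}-v'_{T_l})\|_\infty\le\delta_l\quad(l<i).$$
At stage $0$, the single cell $\mathcal V$ has these properties.

Given stage $i$, use (D.1) to split each cell so that the last property also holds for $l=i$. This takes at most $\exp(Ck(6/7)^{2i/3})$ parts per cell. In each new cell, choose a representative $\bar v$ and put $T_{i+1}=T(\bar v)\cap F_i$.

For $v$ in this cell, let $u=(v-\bar v)_{F_i}$. Since $A\succeq0$,
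$$0\le u^TAu\le\langle A(v-\bar v),u\rangle+\tfrac1{40}\|u\|_1.$$
The set $F_i$ is disjoint from $J_0$, and $|(A\bar v)_j|<1/2$ on $F_{i+1}$. The definition of $\mathcal V$ therefore gives
$$\langle A(v-\bar v),v_{F_i}\rangle\le0.2\|v_{F_i}\|_1-0.6\|v_{F_{i+1}}\|_1,\qquad\langle A(\bar v-v),\bar v_{F_i}\rangle\le0.2\|\bar v_{F_i}\|_1.$$
Hence $0.6\|v_{F_{i+1}}\|_1\le0.45r_i$, that is, $\|v_{F_{i+1}}\|_1\le r_{i+1}$. Also $\|v_{T_{i+1}}\|_1\le r_i\le2r_{i+1}$. This completes stage $i+1$.

Stop after the splitting at the first $i$ with $r_i\le1/8$. Summing the geometric series shows that there are at most $e^{Ck}$ cells. The entries of $A$ are at most one in absolute value, so in each cell
$$\|A(v-\bar v)\|_\infty\le\tfrac1{40}+2r_i<0.4.$$
If $j\notin J_0$ and $v_j\ne0$, then $|(Av)_j|\ge0.9$, so $j\in T(\bar v)$. The sets $T(\bar v)$ form the required family. ∎
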